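# CONVEXITY OF TRACE POWERS OF A PRODUCT OF TWO MATRIX QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be real positive definite $n\times n$ matrices and let $\kappa$ be the condition number of $A^{-1/2}BA^{-1/2}$. Lin and Sinnamon showed that $(x^TAx)(x^TBx)$ is convex exactly when $\kappa\le 17+12\sqrt2$. We replace $x$ by a real $n\times k$ matrix $X$, with $n,k\ge2$, and ask when $\operatorname{tr}(X^TAX\,X^TBX)^p$ is convex. If $0<p\le1/4$ or $p>1/2$, convexity fails whenever $\kappa>1$. If $1/4<p<1/2$, it holds for $\kappa$ up to a constant greater than one that depends only on $p$. If $p=1/2$ and $n>k$, the best bound on $\kappa$ is $27$ for $k=2$ and $1+\pi^2/\log k+O(\log^{-2}k)$ for large $k$. For $p=1/2$ we also give necessary and sufficient conditions when $k=2$ and when $B-A$ has rank one, and a two-sided eigenvalue test for general pairs whose gap closes as $\kappa\to1$.

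**Key words.** quadratic form, Kantorovich function, fidelity, condition number, accretive matrix, triangular truncation.

**AMS subject classifications.** 15A45, 15A60, 26B25, 90C25

## 1. Introduction.

Write $A\succ0$ when $A$ is real, symmetric and positive definite, and let $\kappa(A)$ be the ratio of its extreme eigenvalues. The Kantorovich function of $A$ is $(x^TAx)(x^TA^{-1}x)$. Hiriart-Urruty [8] asked for the Legendre-Fenchel conjugate of such products of two quadratic forms, and this led Zhao [15, 16] to study their convexity. Lin and Sinnamon found the exact condition.

Throughout, $A,B\succ0$ are $n\times n$ matrices with $n\ge2$, the eigenvalues of $A^{-1/2}BA^{-1/2}$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\kappa=\lambda_1/\lambda_n$.

**PROPOSITION 1.1.** [10] *The function $(x^TAx)(x^TBx)$ is convex on $\mathbf R^n$ if and only if $\kappa\le17+12\sqrt2$.*

The same condition governs the $p$th power of the product for every $p\ge1/4$. Indeed, a function that is positive away from the origin and homogeneous of degree at least one is convex exactly when its sublevel sets are.

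The Kantorovich inequality has long been studied with a matrix in place of the vector; see, for instance, [2]. We ask what becomes of Proposition 1.1 under this replacement. For $p>0$ put
$$f_p(X)=\operatorname{tr}(X^TAX\,X^TBX)^p=\sum_j\sigma_j(A^{1/2}XX^TB^{1/2})^{2p},\qquad X\in\mathbf R^{n\times k},$$
where the trace is the sum of the $p$th powers of the eigenvalues and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. Thus $f_1$ is a quartic form, and $f_{1/2}$ is the fidelity [13] of $X^TAX$ and $X^TBX$.

Convexity of trace functions is usually studied for positive definite variables, with the aim of finding exponents that work for all coefficient matrices [3]. The closest work of this kind is that of Evert, McCullough, Štrekelj and Vershynina [5]. Their family of functions includes the restriction of $f_p$ to positive definite $X$, and they construct coefficients for which convexity fails. We know of no earlier spectral condition for the convexity of $f_p$ when $k\ge2$ and $\kappa>1$.

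With two or more columns the exponent matters. The following theorem is proved in the next section, where part (c) is deduced from our main result, Theorem 2.6, and the lemmas leading to it. From now on,
$$N=\min(n,k+1).$$

**THEOREM 1.2.** *Let $n,k\ge2$.*

(a) *If $\kappa>1$, and $p\le1/4$ or $p>1/2$, then $f_p$ is not convex.*

(b) *If $1/4<p<1/2$, there is a number $\kappa_p>1$, independent of $n$ and $k$, such that $f_p$ is convex whenever $\kappa\le\kappa_p$.*

(c) *The largest $K$ such that $f_{1/2}$ is convex for every pair with $\kappa\le K$ depends only on $N$. Denoting it by $K_N$, we have $K_2=17+12\sqrt2$, $K_3=27$, and*
$$\frac{\pi^2}{4+\log(N-1)}\le\log K_N\le\frac{\pi^2}{\log(N-1)},\qquad N\ge3.\tag{1.1}$$

*Remark.* Although $K_N\to1$, a pair with a fairly large $\kappa$ can give a convex function in every size. Theorem 2.6 shows that if $B-A$ has rank one, then $f_{1/2}$ is convex exactly when $\kappa\le\chi_N$, where
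$$\chi_N=\tan^{2N}\Big(\frac\pi4+\frac{\pi}{4N}\Big).$$
This sequence begins with $\chi_2=17+12\sqrt2$ and $\chi_3=27$. It decreases to $e^\pi=23.14\ldots$, because $\log\chi_N=2N\int_0^{\pi/2N}\sec t\,dt$. For general pairs the relevant quantity is a harmonically weighted sum of logarithms of eigenvalue ratios.

**COROLLARY 1.3.** *Let $n\ge3$. The matrix Kantorovich function $\operatorname{tr}(X^TAX\,X^TA^{-1}X)^{1/2}$ is convex on $\mathbf R^{n\times2}$ if $\kappa(A)\le3\sqrt3$. The constant cannot be increased.*

*Proof.* If $B=A^{-1}$ then $\kappa=\kappa(A)^2$. Every pair $(A,B)$ is simultaneously congruent to a pair $(D,D^{-1})$, so both assertions follow from $K_3=27$. ∎

The logarithm in (1.1) comes from triangular truncation. The skew part of a matrix with real spectrum can be bounded by its symmetric part, and such bounds are due to Matsaev and to Gohberg and Krein [7], Kahan [9] and Pokrzywa [11]. Lemma 2.4 integrates one of these known inequalities along a path, and Lemma 2.5 is modelled on the extremal examples for them.

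## 2. Main Results.

A square matrix $C$ is *accretive* if $C+C^*\succeq0$. The inverse of an invertible accretive matrix is accretive. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms, and $|\cdot|$ for Euclidean length.

Replacing $X$ by $A^{-1/2}X$, we assume that $A=I$ unless stated otherwise. Call a real matrix $C$ of order $m\le n$ *admissible* if all its eigenvalues are real and positive and
$$\lambda_j\ge\sigma_j(C)^2\ge\lambda_{n-m+j},\qquad j=1,\dots,m.\tag{2.1}$$
By Cauchy's interlacing theorem and its converse [6], (2.1) holds if and only if $C^TC=E^TBE$ for some real $n\times m$ matrix $E$ with $E^TE=I$.

An orthogonal similarity makes an admissible $C$ upper triangular, with its eigenvalues in any chosen order. It is then the Cholesky factor of $E^TBE$. By adding columns to $E$ we see that it is a leading principal submatrix of an admissible matrix of any larger order up to $n$. So if all admissible matrices of one order are accretive, the same is true for smaller orders.

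The first lemma removes the variable $X$ from the problem.

**LEMMA 2.1.** *Let $k\ge1$. The function $f_{1/2}$ is convex on $\mathbf R^{n\times k}$ if and only if every admissible matrix of order $N$ is accretive.*

*Proof.* Write $f_{1/2}(X)=\phi(XX^T)$, where $\phi(P)=\|B^{1/2}P\|_1$. Given $X$, polar decomposition provides a square matrix $L$ with $L^TL=B$ and $LXX^T\succeq0$. Let $\Pi$ be the orthogonal projection onto the range of $X$, which is also the range of $LXX^T$, and let $\Pi'=I-\Pi$. The one-sided derivative of the trace norm at $LXX^T$ in a direction $\Delta$ is $\operatorname{tr}(\Pi\Delta)+\|\Pi'\Delta\Pi'\|_1$; see [14]. Hence, for any such $L$,
$$\psi(h):=\lim_{\tau\downarrow0}\frac{\phi(XX^T+\tau hh^T)-\phi(XX^T)}{\tau}=h^T\Pi Lh+|\Pi'h|\,|\Pi'Lh|.\tag{2.2}$$

Suppose that all admissible matrices of order $N$ are accretive. We claim that
$$\phi(P+Q)\ge\phi(P)\quad\text{if }P,Q\succeq0\text{ and }\operatorname{rank}(P+Q)\le N.\tag{2.3}$$
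Write $P=EP_0E^T$ and $Q=EQ_0E^T$, where $E$ has $N$ orthonormal columns. By continuity we may take $P_0\succ0$. Choose a square $C$ with $C^TC=E^TBE$ and $CP_0\succ0$. As a product of two positive definite matrices, $C$ has positive eigenvalues, so it is admissible. Therefore
$$\phi(P+Q)=\|C(P_0+Q_0)\|_1\ge\operatorname{tr}CP_0+\operatorname{tr}CQ_0\ge\phi(P).$$

If $N=n$, then (2.3) makes the convex function $\phi$ monotone on the whole positive semidefinite cone. Since $X\mapsto XX^T$ is convex in the semidefinite order, $f_{1/2}$ is convex.

Now let $N=k+1<n$. The matrices of rank less than $k$ form an algebraic set of codimension at least two, so segments that avoid them are dense. It is therefore enough to check the Hessian at an $X$ of rank $k$. There $LXX^T=XMX^T$ with $M\succ0$, so $LX=XM$. Multiplying $X$ on the right by an orthogonal matrix, we may assume $M=\operatorname{diag}(\mu_1,\dots,\mu_k)$.

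The function $g(P,Q)=\operatorname{tr}(PQ)^{1/2}$ is smooth for $P,Q\succ0$, and its differential at $(P,MPM)$ is $\frac12\operatorname{tr}(M\,dP+M^{-1}dQ)$. Let $H$ have columns $h_j$, and put $Y=X+t\Pi H$ and $Z=XM+t\Pi LH$. Then
$$\begin{aligned}
f_{1/2}(X+tH)&=g\big(Y^TY+t^2H^T\Pi'H,\ Z^TZ+t^2H^TL^T\Pi'LH\big)\\
&=\|ZY^T\|_1+\frac{t^2}2\sum_j\big(\mu_j|\Pi'h_j|^2+\mu_j^{-1}|\Pi'Lh_j|^2\big)+O(t^3).
\end{aligned}$$
We have $\|ZY^T\|_1\ge\operatorname{tr}ZY^T$, with equality at $t=0$. So the coefficient of $t^2$ in $f_{1/2}(X+tH)$ is at least $\sum_j\psi(h_j)$, which is non-negative by (2.3).

For the converse, suppose that $f_{1/2}$ is convex and that $h^TCh<0$ for some admissible $C$ of order $N$. The orthogonal $U$ for which $UC$ has positive eigenvalues form a compact set. Replace $C$ by a matrix $UC$ that minimizes $h^TUCh$ over this set. If the eigenvalues of $C$ were distinct, every orthogonal $U$ near $I$ would be allowed, and stationarity would make $Ch$ a multiple of $h$. This is impossible because $h^TCh<0$. Thus $C$ has a repeated eigenvalue $\mu$, and after an orthogonal similarity
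$$C=\begin{pmatrix}C_0&*\\0&G\end{pmatrix},\qquad G=\begin{pmatrix}\mu&c\\0&\mu\end{pmatrix},$$
with $C_0$ upper triangular. Restricting $f_{1/2}$ to a subspace, we may assume that $n=N$, $k=N-1$ and $B=C^TC$.

For any $X$ with $N-2$ columns, the function $\psi$ of (2.2) is a limit of convex functions, because $\phi(XX^T+\tau yy^T)=f_{1/2}([X,\sqrt\tau\,y])$. Choose $X$ with $XX^T=\Delta_\varepsilon\oplus0$, where $\Delta_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^{N-2})$. We may take $L=(U_\varepsilon\oplus I_2)C$, where $U_\varepsilon$ is orthogonal and $U_\varepsilon C_0\Delta_\varepsilon\succ0$. The diagonal entries of $U_\varepsilon C_0$ are positive, and the symmetry of $U_\varepsilon C_0\Delta_\varepsilon$ forces the entries below the diagonal to tend to zero with $\varepsilon$. By uniqueness of the QR factorization, $U_\varepsilon\to I$. Consequently
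$$\psi_0(y)=y^T\Pi Cy+|\Pi'y|\,|\Pi'Cy|$$
is convex, where $\Pi'$ projects onto the last two coordinates. (When $N=2$ this function is $f_{1/2}$ itself.)

If $u=(y_{N-1},y_N)^T$, then for $y$ near the basis vector $e_{N-1}$,
$$\psi_0(y)-y^TCy=|u||Gu|-u^TGu=\frac{c^2y_N^4}{|u||Gu|+u^TGu}.$$
So the second derivative of $\psi_0(e_{N-1}+th)$ at $t=0$ is $2h^TCh<0$, a contradiction. ∎

It remains to decide which singular values force a matrix with positive eigenvalues to be accretive. The next two lemmas do this exactly in two cases. The trace bound used in the first is classical; see [12].

**LEMMA 2.2.** *For $\sigma_1\ge\sigma_2\ge\sigma_3>0$ the following are equivalent.*

(a) *Some real $3\times3$ matrix with positive eigenvalues and these singular values is not accretive.*

(b) *The inequality $(\sigma_1+\sigma_2-\sigma_3)^3>27\sigma_1\sigma_2\sigma_3$ holds, and it also holds for the triple $(\sigma_3^{-1},\sigma_2^{-1},\sigma_1^{-1})$.*

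(c) *$\sqrt{\sigma_1/\sigma_3}-\sqrt{\sigma_3/\sigma_1}>3w-w^3$, where $w=\min\{\sigma_2^2/(\sigma_1\sigma_3),\,\sigma_1\sigma_3/\sigma_2^2\}^{1/6}$.*

*Proof.* Each statement is invariant under scaling and inversion, so assume that $\sigma_1\sigma_2\sigma_3=1$ and $\sigma_2\le1$. Then $w^2=\sigma_2$, and (c) reads $\sigma_1+\sigma_2-\sigma_3>3$. Thus (b) implies (c).

Assume (a), with $h^TCh<0$ and $|h|=1$. The matrix $Y=(I-2hh^T)C$ satisfies $\operatorname{tr}Y>\operatorname{tr}C\ge3$, by the arithmetic-geometric mean inequality. Also $\operatorname{tr}Y=\sum\sigma_jO_{jj}$ for an orthogonal $O$ of determinant $-1$. Since $O$ has the eigenvalue $-1$, we have $\sum(1-O_{jj})\ge2$, and so $\operatorname{tr}Y\le\sigma_1+\sigma_2-\sigma_3$. The same argument applies to $C^{-1}$, proving (b).

Assume (c), and put
$$C=\begin{pmatrix}1&a&c\\0&1&a\\0&0&1\end{pmatrix},\qquad c=\sigma_1+\sigma_2-\sigma_3-1,\quad a^2=(\sigma_1-1)(1-\sigma_2)(1+\sigma_3).$$
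Reversing the columns gives a real symmetric matrix $S$ with $\operatorname{tr}S=c+1$, $\det S=-1$ and $\det(I-S)=-a^2$. These values identify its eigenvalues as $\sigma_1,\sigma_2,-\sigma_3$, so $C$ has the required singular values. For $h=(1,0,-1)^T$ we get $h^TCh=2-c<0$. ∎

**LEMMA 2.3.** *Let $m\ge2$ and $s\ge1$. The real $m\times m$ matrices with positive eigenvalues and singular values $\sqrt s,1,\dots,1$ are all accretive if and only if $s\le\chi_m$.*

*Proof.* Up to orthogonal similarity, these matrices are the Cholesky factors $C$ of $I+vv^T$ with $1+|v|^2=s$. For any $v$, the diagonal entries $t_j\ge1$ of $C$ are given by $(t_1\cdots t_j)^2=1+v_1^2+\dots+v_j^2$. Let
$$\Theta=\sum_j(2\arctan t_j-\pi/2).$$
Taking determinants in $(C^T+iI)C=I+iC+vv^T$ gives $1+v^T(I+iC)^{-1}v=e^{-i\Theta}\det C$. The real part of the left side is $1+v^T(I+C^2)^{-1}v$. Since $(C+C^T)C=I+C^2+vv^T$, it follows that
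$$\det(C+C^T)=\det(I+C^2)\cos\Theta.$$
The function $\arctan e^u$ is concave for $u\ge0$, so
$$0\le\Theta\le m\big(2\arctan\big((1+|v|^2)^{1/2m}\big)-\pi/2\big),$$
with equality on the right when the $t_j$ are equal. The right side equals $\pi/2$ when $1+|v|^2=\chi_m$. Hence $C+C^T$ is nonsingular on the ball $1+|v|^2<\chi_m$. It equals $2I$ at the centre, so it is positive semidefinite on the closed ball.

If $s>\chi_m$, then on the sphere $1+|v|^2=s$ we have $\Theta>\pi/2$ where the $t_j$ are equal, and $\Theta<\pi/2$ where $v$ is a multiple of $e_1$. By connectedness, $\det(C+C^T)<0$ somewhere on the sphere. ∎

We turn to arbitrary singular values. Inequality (2.4) below is the Gohberg-Krein bound [7]; its short proof is included.

**LEMMA 2.4.** *A real $m\times m$ matrix $C$ with positive eigenvalues and singular values $\sigma_j$ is accretive if*
$$\frac12\log\frac{\sigma_1}{\sigma_m}+\frac2\pi\sum_{j\le m/2}\frac1{2j-1}\log\frac{\sigma_j}{\sigma_{m+1-j}}\le\frac\pi2.$$

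*Proof.* Take $C$ upper triangular and let $D=(C^TC)^{1/2}$. The Cholesky factor of $D^{2t}$ has the form $C_t=U_tD^t$ with $U_t$ orthogonal, and it runs smoothly from $I$ to $C$ for $0\le t\le1$. We have $C_t'C_t^{-1}=S+V$, where $S=U_t(\log D)U_t^T$ is symmetric and $V=U_t'U_t^T$ is skew. The sum is upper triangular, so $V_{ab}=\operatorname{sgn}(b-a)S_{ab}$.

Let $z$ be a complex unit vector with no zero entries. Then $z^*(iV)z=\operatorname{tr}S\Gamma$, where $\Gamma$ is the Hermitian matrix with entries $i\operatorname{sgn}(b-a)\bar z_az_b$. The principal minors of $(\operatorname{sgn}(b-a))$ are $1$ in even order and $0$ in odd order. Hence $\det(xI-\Gamma)=\operatorname{Re}\prod_a(x+i|z_a|^2)$ for real $x$. The non-zero eigenvalues of $\Gamma$ are therefore $\pm x_j$, $j\le m/2$, where
$$(2j-1)\frac\pi2=\sum_a\arctan\frac{|z_a|^2}{x_j}\le\frac1{x_j}.$$
The trace of a product of Hermitian matrices is at most the sum of the products of their ordered eigenvalues. Since the spectrum of $iV$ is symmetric about zero, this gives
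$$\|V\|\le\frac2\pi\sum_{j\le m/2}\frac1{2j-1}\log\frac{\sigma_j}{\sigma_{m+1-j}}.\tag{2.4}$$
For real $y\neq0$, the unit vector $C_ty/|C_ty|$ moves with speed at most $\|V\|+\min_c\|S-cI\|$, which is at most $\pi/2$ by hypothesis. So the angle between $y$ and $Cy$ is at most $\pi/2$. ∎

For the opposite direction we need a standard fact. If a complex matrix $C$ is accretive and has positive eigenvalues, then
$$\operatorname{Im}\xi^*(\log C)\xi\le\pi/2\quad\text{for every unit vector }\xi.\tag{2.5}$$
To see this, put $\eta(t)=\operatorname{Re}\xi^*(C+itI)^{-1}\xi\ge0$. The identities
$$\pi I=\int_0^\infty2C(C^2+t^2I)^{-1}dt,\qquad \log C=\int_0^\infty\Big(\frac{t}{1+t^2}I-t(C^2+t^2I)^{-1}\Big)dt$$
show that $\int_{\mathbf R}\eta=\pi$ and that the left side of (2.5) is $\frac12\int_0^\infty(\eta(-t)-\eta(t))\,dt$.

Our examples are built from Möbius transforms of a Jordan block. Single factors of this type occur as extremal matrices in the work of Davies and Simon [4].

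**LEMMA 2.5.** *Let $1\le r\le m/2$ be integers, let $\delta\ge0$, and let $\xi=m^{-1/2}(1,\dots,1)^T$. There is a complex upper triangular Toeplitz matrix $F=F(r,\delta)$ of order $m$, with positive diagonal, whose singular values are $e^\delta$ ($r$ times) and $1$ ($m-r$ times), and which satisfies*
$$\operatorname{Im}\xi^*(\log F)\xi\ge\frac\delta\pi\log2r.$$
*It is unitarily similar to a real matrix.*

*Proof.* Let $J$ be the nilpotent Jordan block, $\rho=e^{-\delta/m}$ and $\zeta_j=e^{(2j-1)\pi i/m}$. Put
$$F_j=(I-\rho\zeta_jJ)(\rho I-\zeta_jJ)^{-1},\qquad F=F_1\cdots F_r.$$
Each $F_j^*F_j-I$ is congruent to $(1-\rho^2)(I-J^*J)$. So each $F_j^{-1}$ is a contraction, and $F^*F-I$ is positive semidefinite of rank at most $r$. The identity $\prod_{j\le m}(x-\zeta_jy)=x^m+y^m$ gives $F_1\cdots F_m=e^\delta I$, whence $\|F\|\le e^\delta$. As $\det F=e^{r\delta}$, the singular values are as stated.

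A diagonal unitary similarity replaces $J$ by $e^{-r\pi i/m}J$. This makes $F$ real, because the set of numbers $e^{-r\pi i/m}\zeta_j$, $j\le r$, is closed under conjugation.

Expanding the logarithms,
$$\operatorname{Im}\xi^*(\log F)\xi=\sum_{l=1}^{m-1}\frac{\rho^{-l}-\rho^l}{l}\Big(1-\frac lm\Big)\sum_{j=1}^r\sin\frac{(2j-1)l\pi}m.$$
The inner sum is $\sin^2(rl\pi/m)/\sin(l\pi/m)\ge0$, and $(\rho^{-l}-\rho^l)/l\ge2\delta/m$. For $t=(2j-1)\pi/m$ we have $\sum_l(1-l/m)\sin lt=\frac12\cot(t/2)$. Using $\cot x\ge1/x-4x/\pi^2$ on $(0,\pi/2]$, we obtain the lower bound
$$\frac\delta m\sum_{j=1}^r\cot\frac{(2j-1)\pi}{2m}\ge\frac\delta\pi\Big(\sum_{j=1}^r\frac2{2j-1}-\frac{2r^2}{m^2}\Big)\ge\frac\delta\pi\Big(\frac32+\log\frac{2r+1}3\Big)\ge\frac\delta\pi\log2r.\qquad∎$$

We can now state the main result. It uses the quantity
$$\Omega=\sum_{j\le N/2}\frac{d_j}j,\qquad d_j=\log\frac{\lambda_j}{\lambda_{n+1-j}}.$$

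**THEOREM 2.6.** *Let $k\ge1$ and consider $f_{1/2}$ on $\mathbf R^{n\times k}$.*

(i) *It is convex if $\Omega\le\pi^2-3\log\kappa$, and it is not convex if $\Omega>\pi^2+3\log\kappa$.*

(ii) *If $N=2$, or if $B-A$ has rank one, it is convex if and only if $\kappa\le\chi_N$.*

(iii) *If $N=3$, it is convex if and only if*
$$\kappa^{1/4}-\kappa^{-1/4}\le3w-w^3,\quad\text{where}\quad w=\min\Big\{\frac{\lambda_{n-1}^2}{\lambda_1\lambda_n},\frac{\lambda_1\lambda_n}{\lambda_2^2}\Big\}^{1/12}.$$

*Proof.* (i) By (2.1) and Lemmas 2.1 and 2.4, a sufficient condition is
$$\frac\pi2\log\kappa+\sum_{j\le N/2}\frac{2d_j}{2j-1}\le\pi^2.\tag{2.6}$$
We have $d_j\le\log\kappa$ and $\sum_{j\ge1}\big(\frac2{2j-1}-\frac1j\big)=2\log2$. Since $\pi/2+2\log2<3$, the first assertion follows.

For the second, suppose that $f_{1/2}$ is convex. The first four terms of $\Omega$ total at most $3\log\kappa$, so it suffices to prove
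$$\sum_{4<j\le N/2}d_j/j\le\pi^2.\tag{2.7}$$
We may assume $N\ge8$. Choose $m=2^\ell$ with $4m\le N<8m$, and scale $B$ so that $\lambda_j\ge1\ge\lambda_{n+1-j}$ for $j\le n/2$. Define non-increasing sequences by
$$a_t=\tfrac12\log\lambda_{2^{t+2}},\qquad b_t=-\tfrac12\log\lambda_{n+1-2^{t+2}}\qquad(0\le t<\ell),$$
and $a_\ell=b_\ell=0$. With a bar denoting entrywise conjugation, form the $m\times m$ matrix
$$G=\prod_{t<\ell}F(2^t,a_t-a_{t+1})\ \overline{F(2^t,b_t-b_{t+1})}^{\,-1}.$$

The factors commute, and the inverted ones are contractions. Suppose that $2^t\le j<2^{t+1}$ and $j\le m$. The inequality $\sigma_{u+v+1}(PQ)\le\sigma_{u+1}(P)\sigma_{v+1}(Q)$, together with $\sum_{s<t}2^s<j$, gives
$$\sigma_j(G)^2\le e^{2a_t}\le\lambda_{2j}.$$
In the same way, $\sigma_j(G^{-1})^2\le1/\lambda_{n+1-2j}$.

Viewed as a real matrix of order $2m$, $G$ has each eigenvalue and singular value repeated twice. It is therefore admissible, and so accretive by Lemma 2.1. The logarithm of $G$ is the sum of the logarithms of its factors. By (2.5) and Lemma 2.5,
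$$\frac{\pi^2}2\ge\sum_{t<\ell}(a_t+b_t-a_{t+1}-b_{t+1})(t+1)\log2=\frac{\log2}2\sum_{t<\ell}d_{2^{t+2}}.$$
The terms of (2.7) with $2^{t+2}<j\le2^{t+3}$ total at most $d_{2^{t+2}}\log2$. These ranges cover the sum because $N/2<2^{\ell+2}$. This proves (2.7).

(ii) Up to scaling, and up to inversion when $B-A$ is negative semidefinite of rank one, the admissible matrices of order $N$ have singular values $\sqrt s,1,\dots,1$ with $1\le s\le\kappa$. The value $s=\kappa$ is allowed by (2.1). Apply Lemmas 2.1 and 2.3.

(iii) The ratio $(\sigma_1+\sigma_2-\sigma_3)^3/(\sigma_1\sigma_2\sigma_3)$ increases when $\sigma_1$ increases or $\sigma_3$ decreases. So these changes preserve statement (b) of Lemma 2.2. We therefore need only test the squared singular values $\lambda_1,\mu,\lambda_n$ with $\lambda_{n-1}\le\mu\le\lambda_2$. Since $3w-w^3$ increases on $(0,1]$, statement (c) of that lemma holds for some such $\mu$ exactly when it holds for the smallest resulting $w$. This is the value in the theorem. ∎

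One more lemma is needed for the exponents below $1/2$. For these, the weights in the Hessian suppress the interaction between singular values of very different sizes.

**LEMMA 2.7.** *For $1/4<p<1/2$ there is an $\varepsilon>0$, depending only on $p$, with the following property. If $k=n$, $A=I$ and $I\preceq B\preceq(1+\varepsilon)^2I$, then the Hessian of $f_p$ is positive semidefinite at every invertible $X$.*

*Proof.* Put $\theta=4p-1\in(0,1)$ and $\nu=1-2p\in(0,1/2)$. Choose $C$ with $C^TC=B$ and $CXX^T\succ0$. After an orthogonal change of basis, $CXX^T=R^2$ with $R=\operatorname{diag}(r_i)\succ0$. Write $s_i=r_i^2$. For a direction $H$, set
$$G=X^{-1}R,\qquad\alpha=HG,\qquad\beta=CHG^{-T},\qquad M=G^TG=R^{-1}CR.$$
Then $(X+tH)(X+tH)^TC^T=(R+t\alpha)(R+t\beta)^T$. Also $\beta M=C\alpha$, that is,
$$\beta-\alpha=(C-I)\alpha-\beta(M-I).\tag{2.8}$$

Let $\Delta^+$ and $\Delta^-$ be the symmetric and skew parts of a matrix $\Delta$. The Daleckii-Krein formula [1, Chapter V], applied to the symmetric dilation of $R^2+\Delta$, shows that the terms of first and second order in $\frac1{2p}\sum_j\sigma_j(R^2+\Delta)^{2p}$ are
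$$\sum_is_i^{-\nu}\Delta_{ii}+\frac12\sum_{i,j}\Big[\frac{s_i^{-\nu}-s_j^{-\nu}}{s_i-s_j}(\Delta^+_{ij})^2+\frac{s_i^{-\nu}+s_j^{-\nu}}{s_i+s_j}(\Delta^-_{ij})^2\Big].$$
Quotients are interpreted as limits when $s_i=s_j$. Put $u=(\alpha+\beta)/2$ and $v=(\alpha-\beta)/2$. The coefficient of $t^2$ in $f_p(X+tH)/(2p)$ is then
$$Q=\sum_{i,j}\Big[s_i^{-\nu}(u_{ij}^2-v_{ij}^2)+\frac{s_i^{-\nu}-s_j^{-\nu}}{2(s_i-s_j)}(r_ju_{ij}+r_iu_{ji})^2+\frac{s_i^{-\nu}+s_j^{-\nu}}{2(s_i+s_j)}(r_jv_{ij}-r_iv_{ji})^2\Big].$$

The diagonal terms are $s_i^{-\nu}(\theta u_{ii}^2-v_{ii}^2)$. For $i\ne j$ with $\tau=r_i/r_j\le1$, combine the $(i,j)$ and $(j,i)$ terms and divide by $s_j^{-\nu}$. The part involving $(x,y)=(u_{ij},u_{ji})$ is
$$\frac{1-\tau^\theta}{1-\tau}\,\frac{(x+y)^2}2+\frac{1+\tau^\theta}{1+\tau}\,\frac{(x-y)^2}2\ge\theta(x^2+y^2).$$
The part involving $(x,y)=(v_{ij},v_{ji})$ is
$$\frac{(1-\tau^{\theta+1})(x^2-y^2)-2(\tau^\theta+\tau)xy}{1+\tau^2}\ge(1-2\tau^{2\theta})x^2-y^2-4\tau^\theta|xy|\ge x^2+y^2-4(\tau^{2\theta}x^2+y^2).$$
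Introduce the weights $\omega_{ij}=\max(r_i,r_j)^{-\nu}$ and $\omega'_{ij}=\omega_{ij}\min(1,r_i/r_j)^\theta$. Write $\|\alpha\|_\omega^2=\sum\omega_{ij}^2\alpha_{ij}^2$, and similarly for $\omega'$. We have shown that
$$Q\ge\theta\|u\|_\omega^2+\|v\|_\omega^2-4\|v\|_{\omega'}^2\ge\frac\theta2\big(\|\alpha\|_\omega^2+\|\beta\|_\omega^2\big)-\|\alpha-\beta\|_{\omega'}^2.\tag{2.9}$$

To estimate the last term, partition all matrices into blocks, placing the index $i$ in block $a\in\mathbf Z$ when $2^a\le r_i<2^{a+1}$. The matrix $M\succ0$ is similar to $C$, so $\|M-I\|\le\varepsilon$ and hence $\|C_{aa}-I\|\le2\varepsilon$. For a unit vector $x$ supported in one block,
$$|C^Tx-x|^2\le(1+\varepsilon)^2-2(1-2\varepsilon)+1=6\varepsilon+\varepsilon^2=:\delta^2.$$
Thus each block row of $C-I$ has norm at most $\delta$. The relation $M-I=R^{-1}(C-I)R$ and the symmetry of $M$ now give, in turn,
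$$\|(M-I)_{ab}\|\le2\delta\,2^{-|a-b|},\qquad\|(C-I)_{ab}\|\le4\delta\,2^{a-b-|a-b|}.$$

Up to absolute constant factors, we may replace the weights on block $(a,c)$ by $\omega_{ac}=2^{-\nu\max(a,c)}$ and $\omega'_{ac}=\omega_{ac}\min(1,2^{a-c})^\theta$. Split the $(a,c)$ block of the right side of (2.8) into the three sums
$$\sum_{b\ge c}(C-I)_{ab}\alpha_{bc},\qquad-\sum_b\beta_{ab}(M-I)_{bc},\qquad\sum_{b<c}(C-I)_{ab}\alpha_{bc}.$$
In the first two we have, respectively,
$$\|(C-I)_{ab}\|\frac{\omega'_{ac}}{\omega_{bc}}\le4\delta\,2^{-\nu|a-b|},\qquad\|(M-I)_{bc}\|\frac{\omega'_{ac}}{\omega_{ab}}\le2\delta\,2^{-(1-\nu)|b-c|}.$$
Both kernels are summable. By Young's convolution inequality, these sums contribute at most $c_p\delta(\|\alpha\|_\omega+\|\beta\|_\omega)$ to $\|\alpha-\beta\|_{\omega'}$, where $c_p$ denotes a constant depending only on $p$.

By the bound on block rows, the third sum has Frobenius norm at most $\delta(\sum_{b<c}\|\alpha_{bc}\|_F^2)^{1/2}$. For $b<c$ we have $\omega_{bc}=\omega_{cc}$, and
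$$\sum_a(\omega'_{ac}/\omega_{cc})^2\le\sum_{l\ge0}(4^{-\nu l}+4^{-\theta l})<\infty.$$
So the third sum contributes at most $c_p\delta\|\alpha\|_\omega$. It follows from (2.9) that $Q\ge0$ once $\varepsilon$ is small enough in terms of $p$. ∎

*Proof of Theorem 1.2.* (a) Here we do not assume $A=I$. For $p<1/4$ the function is homogeneous of degree less than one, so it is not convex along rays.

For $p>1/2$, choose $x$ with $Ax$ and $Bx$ independent, and then $h$ with $(h^TAx)(h^TBx)<0$. Let $X=[x,th,0,\dots,0]$. The matrix $A^{1/2}XX^TB^{1/2}$ has rank at most two, with $\sigma_2=O(t^2)$ and
$$\sigma_1^2+\sigma_2^2=(x^TAx)(x^TBx)+2t^2(h^TAx)(h^TBx)+O(t^4).$$
Since $\sigma_2^{2p}=o(t^2)$, the function $f_p$ has a strict local maximum along this line at $t=0$.

For $p=1/4$, restriction, congruence and scaling reduce the problem to $n=k=2$ and $A=B^{-1}=\operatorname{diag}(a,1/a)$ with $a>1$. With $P=XX^T$ and $c=a-1/a$, the two singular values satisfy $(\sigma_1+\sigma_2)^2=(\operatorname{tr}P)^2+c^2P_{12}^2$ and $\sigma_1\sigma_2=\det P$. Hence, for $u^2+v^2<1$,
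$$\frac12\,f_{1/4}\!\left(\begin{bmatrix}1+u&v\\v&1-u\end{bmatrix}\right)^{2}=\sqrt{(1+u^2+v^2)^2+c^2v^2}+1-u^2-v^2.$$
For fixed $v\ne0$ this has a strict local maximum at $u=0$.

(b) Normalize so that $A=I$ and $\lambda_n=1$. By enlarging $B$ to $B\oplus I$ and padding $X$ with zeros, we may assume $k=n$. Take $\kappa_p=(1+\varepsilon)^2$, with $\varepsilon$ from Lemma 2.7.

A dense set of segments meets the singular matrices in only finitely many points, each of rank $n-1$. On such a segment $f_p$ is convex between these points. Near each of them, omitting the smallest singular value from the definition of $f_p$ gives a smooth function that touches $f_p$ from below. So the left derivative there does not exceed the right derivative, and $f_p$ is convex on the whole segment. Continuity gives convexity everywhere.

(c) Any real matrix $C$ of order $N$ with positive eigenvalues is admissible for $B=C^TC\oplus\sigma_1(C)^2I_{n-N}$. By Lemma 2.1, the best bound is therefore the largest $K$ such that all such matrices with $\kappa(C^TC)\le K$ are accretive. This depends only on $N$. The supremum is attained because convexity survives pointwise limits.

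Theorem 2.6(ii) gives $K_2$. In Theorem 2.6(iii) we have $\kappa^{-1/12}\le w\le1$, with $w=\kappa^{-1/12}$ when $\lambda_1=\lambda_2$. For this value the condition becomes $\kappa^{1/4}\le3\kappa^{-1/12}$, so $K_3=27$.

The lower bound in (1.1) follows from (2.6), since $\sum_{j\le N/2}2/(2j-1)\le2+\log(N-1)$. For the upper bound, take the real form of $F(\lfloor N/2\rfloor,\frac12\log\kappa)$ in order $N$. By (2.5) and Lemma 2.5, it is not accretive when $\log\kappa\,\log(N-1)>\pi^2$. ∎

*Remark.* The case $k=1$ of Theorem 2.6(ii) is Proposition 1.1, which was not used in the proofs. We have not determined the exact value of $K_N$ for $N\ge4$, nor the best value of $\kappa_p$.

*Example.* Take $n=24$, $k=23$ and $A=I$. If $B=\operatorname{diag}(23,1,\dots,1)$, then $f_{1/2}$ is convex, because $23<e^\pi<\chi_{24}$. If $B=23I_{12}\oplus I_{12}$, then the real form of $F(12,\frac12\log23)$ in order $24$ is admissible. It is not accretive, because $\log23\,\log24>\pi^2$, so $f_{1/2}$ is not convex. Both pairs have $\kappa=23$, and both give a convex product of scalar forms. In a matrix variable, then, the condition number alone does not decide convexity.

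## REFERENCES

[1] R. Bhatia, *Matrix Analysis*, Springer-Verlag, New York, 1997.

[2] P. Bloomfield and G. S. Watson, *The inefficiency of least squares*, Biometrika, 62 (1975), pp. 121-128.

[3] E. A. Carlen, R. L. Frank, and E. H. Lieb, *Some operator and trace function convexity theorems*, Linear Algebra Appl., 490 (2016), pp. 174-185.

[4] E. B. Davies and B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory, 141 (2006), pp. 189-213.

[5] E. Evert, S. McCullough, T. Štrekelj, and A. Vershynina, *Convexity of a certain operator trace functional*, arXiv:2109.11528, 2021.

[6] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298-304.

[7] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., Providence, RI, 1970.

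[8] J.-B. Hiriart-Urruty, *Potpourri of conjectures and open questions in nonlinear analysis and optimization*, SIAM Rev., 49 (2007), pp. 255-273.

[9] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc., 39 (1973), pp. 235-241.

[10] M. Lin and G. Sinnamon, *A condition for convexity of a product of positive definite quadratic forms*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 457-462.

[11] A. Pokrzywa, *Spectra of operators with fixed imaginary parts*, Proc. Amer. Math. Soc., 81 (1981), pp. 359-364.

[12] R. C. Thompson, *Singular values, diagonal elements, and convexity*, SIAM J. Appl. Math., 32 (1977), pp. 39-63.

[13] A. Uhlmann, *The "transition probability" in the state space of a ∗-algebra*, Rep. Math. Phys., 9 (1976), pp. 273-279.

[14] G. A. Watson, *Characterization of the subdifferential of some matrix norms*, Linear Algebra Appl., 170 (1992), pp. 33-45.

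[15] Y. B. Zhao, *The Legendre-Fenchel conjugate of the product of two positive definite quadratic forms*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1792-1811.

[16] Y. B. Zhao, *Convexity conditions of Kantorovich function and related semi-infinite linear matrix inequalities*, J. Comput. Appl. Math., 235 (2011), pp. 4389-4403.
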